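# A short convergence proof for Halpern type double projection methods with uniformly continuous monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong convergence theorems of Shehu and Iyiola for two Halpern type double projection methods in a real Hilbert space. The methods seek a solution of a variational inequality that is also a fixed point of a quasi-nonexpansive mapping $S$. As in the original theorems, the operator is monotone and uniformly continuous on bounded sets, $I-S$ is demiclosed at zero, and a common solution exists. For each method the proof rests on one recursive inequality that retains the squared distance to the anchor. It needs no preliminary bound on the iterates and no distinction between monotone and non-monotone error sequences. It also works under weaker conditions on the parameters.

**Keywords** Variational inequality · Halpern method · Double projection method · Armijo search · Quasi-nonexpansive mapping · Strong convergence

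**Mathematics Subject Classification (2020)** 47H05 · 47H09 · 47J20 · 47J25

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. An operator $A:C\to H$ is *monotone* if $\langle Ax-Aw,x-w\rangle\ge0$ for all $x,w\in C$. The solution set of its variational inequality is

$$\Gamma:=\{p\in C:\ \langle Ap,w-p\rangle\ge0\ \text{ for all } w\in C\}.$$

A mapping $S:C\to C$ with fixed point set $F(S)$ is *quasi-nonexpansive* if $\|Sx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(S)$. We call $I-S$ *demiclosed at zero* if $x_n\rightharpoonup p$ and $x_n-Sx_n\to0$ imply $Sp=p$. Our standing assumptions are:

- **(H1)** $A:C\to H$ is monotone and uniformly continuous on bounded subsets of $C$.
- **(H2)** $S:C\to C$ is quasi-nonexpansive and $I-S$ is demiclosed at zero.
- **(H3)** $\Omega:=F(S)\cap\Gamma\ne\emptyset$.

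For Lipschitz continuous $A$, Kraikaew and Saejung [11] approximated a point of $\Omega$ by combining an extragradient type step with Halpern's anchoring [6]. The line search of Iusem and Svaiter [9] needs no Lipschitz constant. It was analysed in infinite dimensions by Iusem and Nasri [8], and used in a strongly convergent method by Kanzow and Shehu [10].

Shehu and Iyiola [15] applied this search to the common solution problem. From $x_n$, their methods compute a search point $y_n$ and then a projected point $v_n$ (Steps 2 and 3 of Algorithm 3.1 below). They proved the following result.

**Theorem 1.1** ([15, Theorems 3.3 and 3.6]) *Assume (H1)–(H3) and let $x_1\in C$. Let $\alpha_n,\beta_n,\gamma_n,\omega_n\in(0,1)$, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $x_n$ and $y_n$ converge strongly to $P_\Omega x_1$ for each of the following schemes.*

*(i) With $\beta_n$ bounded away from $0$ and $1$,*

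$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nx_1+(1-\alpha_n)v_n\big).$$

*(ii) With $\alpha_n+\beta_n+\gamma_n=1$, and with $\beta_n,\gamma_n,\omega_n,1-\omega_n$ bounded away from $0$,*

$$x_{n+1}=\alpha_nx_1+\beta_nx_n+\gamma_n\big(\omega_nSx_n+(1-\omega_n)v_n\big).$$

The proof in [15] first bounds the iterates. It then follows Maingé [12] in treating separately the cases where the error is and is not eventually monotone. The first case ends with Xu's lemma [16], and the second repeats the estimates along an auxiliary sequence of indices.

Shorter routes to theorems of this kind are known. Saejung and Yotkaew [14] and He and Yang [7] move the case distinction into lemmas on real sequences; see also the recent [3, Lemma 3.1]. Aoyama, Kimura and Kohsaka [2] give a general theorem for sequences of mappings, which Aoyama [1] uses to shorten other proofs. The approach closest to ours comes from work on split fixed point problems (see, e.g., [17]). It avoids the two cases by dividing the residuals by $\alpha_n$ and including them in the error term of Xu's lemma. That error term also contains an inner product with the anchor direction. One therefore still has to bound the iterates, show that the upper limit of the error term is finite, and determine its sign through the variational characterization of $P_\Omega$.

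We borrow the division by $\alpha_n$ but dispense with the inner product. Put $z=P_\Omega x_1$. The exact formula for the norm of a convex combination gives an error term

$$\|z-x_1\|^2-\|w_n-x_1\|^2-E_n,$$

where $w_n$ is the anchored point and $E_n\ge0$ collects the scaled residuals. Whenever this term is positive, it bounds both $w_n$ and $E_n$ by itself. If it exceeded some $\varepsilon>0$ infinitely often, a weak cluster point of $\{w_n\}$ would lie in $\Omega$ and be closer to $x_1$ than $z$ is. This contradiction is the whole convergence mechanism. The comparison of distances to the anchor is familiar from Haugazeau type methods [4].

Section 2 contains the elementary tools, with proofs. Section 3 proves both parts of Theorem 1.1 under weaker parameter conditions, and Section 4 compares the argument with the earlier ones. The algorithms are those of [15], where numerical experiments can be found.

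## 2 Preliminaries

We use the following textbook facts. Bounded sequences in $H$ have weakly convergent subsequences, closed convex sets are weakly closed, and weakly convergent sequences are bounded. The projection $P_C$ is nonexpansive and satisfies

$$\langle x-P_Cx,\,w-P_Cx\rangle\le0\qquad(x\in H,\ w\in C).\tag{2.1}$$

If $m=\sum_i\mu_ip_i$ is a finite convex combination and $z\in H$, then

$$\|m-z\|^2=\sum_i\mu_i\big(\|p_i-z\|^2-\|p_i-m\|^2\big).\tag{2.2}$$

To see this, expand $\|(p_i-m)+(m-z)\|^2$ and use $\sum_i\mu_i(p_i-m)=0$. For two points, the subtracted terms add up to $\mu_1\mu_2\|p_1-p_2\|^2$.

The first lemma is classical. Part (ii) is due to Minty [13], and the closedness and convexity of $F(S)$ to Dotson [5].

**Lemma 2.1** *Assume (H1)–(H3).*

*(i) $A$ is bounded on bounded subsets of $C$.*

*(ii) A point $p\in C$ lies in $\Gamma$ if and only if $\langle Aw,w-p\rangle\ge0$ for all $w\in C$.*

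*(iii) $\Omega$ is closed and convex, so $P_\Omega$ is well defined.*

*Proof* (i) Let $K$ be the intersection of $C$ with a ball. Choose $\delta>0$ such that $\|Ax-Aw\|\le1$ whenever $x,w\in K$ and $\|x-w\|\le\delta$. Every segment in $K$ splits into $N$ pieces of length at most $\delta$, with $N$ depending only on $K$ and $\delta$. Hence $A(K)$ has diameter at most $N$.

(ii) Necessity follows from monotonicity. For sufficiency, take $w=p+t(x-p)$ with $x\in C$, divide by $t$, and let $t\downarrow0$.

(iii) We have $F(S)=\{p\in C:\|Sx-p\|\le\|x-p\|\text{ for all }x\in C\}$; for the inclusion $\supset$, take $x=p$. After squaring, each of these conditions is affine in $p$, as is each condition in (ii). ∎

The next lemma carries out the argument described in the introduction.

**Lemma 2.2** *Let $\emptyset\ne\Omega\subset H$, $u\in H$ and $D=\operatorname{dist}(u,\Omega)$. Let $a_n,E_n\ge0$, $w_n\in H$ and $t_n\in[0,1]$ satisfy $\sum t_n=\infty$ and*

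$$a_{n+1}\le(1-t_n)a_n+t_n\big(D^2-\|w_n-u\|^2-E_n\big).\tag{2.3}$$

*Suppose that $p\in\Omega$ whenever $w_n\rightharpoonup p$ along a subsequence on which $E_n$ is bounded. Then $a_n\to0$.*

*Proof* Fix $\varepsilon>0$, and suppose that $\|w_n-u\|^2+E_n\le D^2-\varepsilon$ for infinitely many $n$. On these indices $w_n$ and $E_n$ are bounded, so a subsequence of $\{w_n\}$ converges weakly to some $p\in\Omega$. Closed balls are weakly closed, so $\|p-u\|^2\le D^2-\varepsilon$. This contradicts the definition of $D$.

Hence (2.3) gives $a_{n+1}-\varepsilon\le(1-t_n)(a_n-\varepsilon)$ from some index $N$ on, and

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^n(1-t_k)\longrightarrow0 .$$

Thus $\limsup a_n\le\varepsilon$ for every $\varepsilon>0$. ∎

## 3 Main result

Assumptions (H1)–(H3) are in force throughout this section. We write $r(x):=x-P_C(x-Ax)$ for $x\in C$.

### 3.1 The first method

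**Algorithm 3.1**

1. Fix $\gamma,\sigma\in(0,1)$, $\rho>0$, sequences $\{\alpha_n\},\{\beta_n\}\subset(0,1)$, and $x_1\in C$. Start with $n=1$.
2. Put $r_n=r(x_n)$. Let $\eta_n$ be the first number $t$ in the list $\rho,\rho\gamma,\rho\gamma^2,\dots$ such that $x_n-tr_n\in C$ and
$$\langle A(x_n-tr_n),r_n\rangle\ge\frac\sigma2\|r_n\|^2 .$$
Put $y_n=x_n-\eta_nr_n$.
3. Put
$$\lambda_n=\frac{\langle Ay_n,x_n-y_n\rangle}{\|Ay_n\|^2},\qquad v_n=P_C(x_n-\lambda_nAy_n),$$
with $\lambda_n=0$ if $Ay_n=0$.
4. Put
$$z_n=\alpha_nx_1+(1-\alpha_n)v_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)Sz_n .$$
Increase $n$ by one and return to Step 2.

Two conventions here cover situations that [15] leaves undefined. First, a trial point outside $C$ is rejected, since $A$ is not defined there. By convexity this can happen only when $t>1$. Second, we allow $Ay_n=0$, which can happen only when $r_n=0$. Whenever the algorithm of [15] is defined, it produces the same sequence as Algorithm 3.1. All iterates lie in $C$.

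The next two lemmas concern only Steps 2 and 3. They hold for an arbitrary sequence $\{x_n\}\subset C$, and hence also for subsequences and for the second method. They condense the line search analysis of [8–10, 15]. Put

$$d_n:=\lambda_n\|Ay_n\|.$$

**Lemma 3.1** *The search in Step 2 terminates, $d_n\ge0$, and*

$$\|v_n-x_n\|\le d_n,\qquad\|v_n-q\|^2\le\|x_n-q\|^2-d_n^2\quad(q\in\Gamma).\tag{3.1}$$

*Proof* Inequality (2.1), applied to $x_n-Ax_n$, reads $\langle r_n-Ax_n,\,w-x_n+r_n\rangle\le0$. Equivalently,

$$\|r_n\|^2+\langle Ax_n,x_n-w\rangle\le\langle r_n,\,Ax_n+x_n-w\rangle\qquad(w\in C).\tag{3.2}$$

Taking $w=x_n$ gives $\|r_n\|^2\le\langle Ax_n,r_n\rangle$. So if a trial $t\le1$ is rejected, then $\langle Ax_n-A(x_n-tr_n),r_n\rangle>\frac12\|r_n\|^2$, and therefore

$$0<\|r_n\|<2\|Ax_n-A(x_n-tr_n)\|.\tag{3.3}$$

By continuity of $A$, this fails for all small $t$. Hence the search terminates. The accepted step satisfies

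$$d_n\|Ay_n\|=\langle Ay_n,x_n-y_n\rangle\ge\frac\sigma2\eta_n\|r_n\|^2,\tag{3.4}$$

so $\lambda_n,d_n\ge0$.

Since $x_n\in C$ and $P_C$ is nonexpansive, $\|v_n-x_n\|\le d_n$. For $q\in\Gamma$, Lemma 2.1(ii) gives $\langle Ay_n,y_n-q\rangle\ge0$, so

$$\lambda_n\langle Ay_n,x_n-q\rangle\ge\lambda_n\langle Ay_n,x_n-y_n\rangle=d_n^2 .$$

Thus $\|v_n-q\|^2\le\|x_n-q-\lambda_nAy_n\|^2\le\|x_n-q\|^2-2d_n^2+d_n^2$. ∎

**Lemma 3.2** *If $x_n\rightharpoonup p$ and $d_n\to0$, then $p\in\Gamma$.*

*Proof* By Lemma 2.1(i) and $\|r_n\|\le\|Ax_n\|$, the sequences $Ax_n$, $r_n$, $y_n$ and $Ay_n$ are bounded. Hence (3.4) gives $\eta_n\|r_n\|^2\to0$.

Suppose that $\|r_n\|\ge\varepsilon>0$ along a subsequence. Then $\eta_n\to0$ along it, so eventually the preceding trial $t=\eta_n/\gamma$ exists, is at most $1$, and was rejected. For these trials $tr_n\to0$. By uniform continuity the right side of (3.3) tends to zero, which is a contradiction. Thus $r_n\to0$.

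For $w\in C$, monotonicity and (3.2) now give

$$\langle Aw,x_n-w\rangle\le\langle Ax_n,x_n-w\rangle\le\langle r_n,\,Ax_n+x_n-w\rangle\longrightarrow0 .$$

So $\langle Aw,p-w\rangle\le0$. Since $p\in C$, Lemma 2.1(ii) yields $p\in\Gamma$. ∎

**Theorem 3.3** *Assume (H1)–(H3) and*

*(a) $\alpha_n/\beta_n\to0$;*

*(b) $\sum_{n=1}^\infty\alpha_n(1-\beta_n)=\infty$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to $z=P_\Omega x_1$.*

*Proof* Put $a_n=\|x_n-z\|^2$ and $D=\|x_1-z\|=\operatorname{dist}(x_1,\Omega)$. Apply (2.2) to the two convex combinations in Step 4. By (3.1) and $\|Sz_n-z\|\le\|z_n-z\|$,

$$\begin{aligned}
\|z_n-z\|^2&\le\alpha_n\big(D^2-\|z_n-x_1\|^2\big)+(1-\alpha_n)\big(a_n-d_n^2-\|z_n-v_n\|^2\big),\\
a_{n+1}&\le\beta_na_n+(1-\beta_n)\big(\|z_n-z\|^2-\beta_n\|x_n-Sz_n\|^2\big).
\end{aligned}$$

Substituting the first line into the second gives (2.3), with $u=x_1$, $w_n=z_n$, $t_n=\alpha_n(1-\beta_n)$ and

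$$E_n=\frac{1-\alpha_n}{\alpha_n}\big(d_n^2+\|z_n-v_n\|^2\big)+\frac{\beta_n}{\alpha_n}\|x_n-Sz_n\|^2 .$$

Consider a subsequence on which $E_n$ is bounded and $z_n\rightharpoonup p$. Both coefficients in $E_n$ tend to infinity by (a), so $d_n$, $z_n-v_n$ and $x_n-Sz_n$ tend to zero along it. Since $\|v_n-x_n\|\le d_n$, we get $x_n\rightharpoonup p$ and $z_n-Sz_n\to0$ along the subsequence. Lemma 3.2 gives $p\in\Gamma$, and demiclosedness gives $p\in F(S)$. By (b) and Lemma 2.2, $x_n\to z$.

Finally, $r$ is continuous, and $\|r(z)\|^2\le\langle Az,r(z)\rangle\le0$ because $z\in\Gamma$. Hence $\|y_n-x_n\|\le\rho\|r(x_n)\|\to0$. ∎

*Remark 3.4* If $0<a\le\beta_n\le b<1$, then (a) and (b) say exactly that $\alpha_n\to0$ and $\sum\alpha_n=\infty$. So Theorem 3.3 contains Theorem 1.1(i). It also allows $\beta_n\to0$ or $\beta_n\to1$. For example, with $\alpha_n=(n+1)^{-1/2}$ one may take $\beta_n=(n+1)^{-1/4}$ or $\beta_n=1-(n+1)^{-1/4}$.

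### 3.2 The second method

**Algorithm 3.2**

1. Fix $\gamma,\sigma\in(0,1)$, $\rho>0$, sequences $\{\alpha_n\},\{\beta_n\},\{\gamma_n\},\{\omega_n\}\subset(0,1)$ with $\alpha_n+\beta_n+\gamma_n=1$, and $x_1\in C$. Start with $n=1$.
2. Obtain $y_n$ and $v_n$ from Steps 2 and 3 of Algorithm 3.1.
3. Put
$$x_{n+1}=\alpha_nx_1+\beta_nx_n+\gamma_n\omega_nSx_n+\gamma_n(1-\omega_n)v_n .$$
Increase $n$ by one and return to Step 2.

**Theorem 3.5** *Assume (H1)–(H3) and*

*(a) $\alpha_n\big/\big(\gamma_n\omega_n(1-\omega_n)\big)\to0$;*

*(b) $\sum_{n=1}^\infty\alpha_n=\infty$.*

*Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.2 converge strongly to $z=P_\Omega x_1$.*

*Proof* Define $a_n$ and $D$ as before, and apply (2.2) to the four points in Step 3. Use (3.1) and $\|Sx_n-z\|^2\le a_n$, and discard the term $-\beta_n\|x_n-x_{n+1}\|^2$. The result is

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(D^2-\|x_{n+1}-x_1\|^2-E_n\big),$$

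where

$$E_n=\frac{\gamma_n\omega_n}{\alpha_n}\|x_{n+1}-Sx_n\|^2+\frac{\gamma_n(1-\omega_n)}{\alpha_n}\big(d_n^2+\|x_{n+1}-v_n\|^2\big).$$

This is (2.3) with $u=x_1$, $w_n=x_{n+1}$ and $t_n=\alpha_n$.

Consider a subsequence on which $E_n$ is bounded and $x_{n+1}\rightharpoonup p$. By (a), the quantities $d_n$, $x_{n+1}-v_n$ and $x_{n+1}-Sx_n$ tend to zero along it. Since $\|v_n-x_n\|\le d_n$, we get $x_n\rightharpoonup p$ and $x_n-Sx_n\to0$ along the subsequence. Lemma 3.2 and demiclosedness give $p\in\Omega$.

Lemma 2.2 now yields $x_n\to z$, and $\|y_n-x_n\|\le\rho\|r(x_n)\|\to0$ as before. ∎

*Remark 3.6* Under the hypotheses of Theorem 1.1(ii), the denominator in (a) is bounded away from zero. So Theorem 3.5 contains Theorem 1.1(ii). The lower bound on $\beta_n$ assumed there is not needed.

## 4 Final remarks

We have proved both convergence theorems of [15] from the textbook facts listed at the start of Section 2. The simplification comes from keeping the term $-\|w_n-x_1\|^2$ in (2.3), which does two jobs.

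- It supplies boundedness at the only indices where boundedness is needed. This removes the initial induction that bounds the iterates.
- It lets the minimality of $\|z-x_1\|$ finish the proof. This removes the inner product estimate, the choice of a subsequence attaining its upper limit, and the variational characterization of $P_\Omega$.

These steps remain in the shorter routes described in the introduction. The case distinction of [12, 15] disappears, and it is not transferred to an auxiliary lemma as in [7, 14]. All that remains of Xu's lemma is the product estimate at the end of Lemma 2.2. In the line search, the single inequality (3.3) gives both finite termination and the control of small steps.
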